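\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\K}{\mathbb{K}}
\newcommand{\SeqTerm}{\textsc{SeqTerm}}
\newcommand{\BivModPow}{\textsc{BivModPow}}
\newcommand{\PolMatPow}{\textsc{PolMatPow}}
\newcommand{\myparagraph}[1]{\medskip\emph{#1.}}

\title{Binary powering in linear time\\ for polynomial matrices of fixed size and degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bostan, Neiger and Yurkevich proved that, over an effective field of
characteristic zero, the $N$th power of a polynomial matrix of fixed size and
degree can be computed in $O(N)$ field operations. They obtained the same bound
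for terms of polynomial C-finite sequences and for bivariate modular powers,
again with fixed orders and degrees. We give a short proof of their theorem
which uses only linear algebra. The key point is that binary powering can be
kept, with each squaring done in linear time. A recurrence found by counting
dimensions yields all but $O(1)$ coefficients of the square, and the others are
computed by the schoolbook formula. Initial values and singularities of the
recurrence then need no separate treatment. With one more step, the method
extends to fields of positive characteristic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Terms of \emph{C-finite} sequences, the solutions of linear recurrences with
constant coefficients, can be read off from powers of matrices. The Fibonacci
number $f_N$, for instance, is an entry of
$(\begin{smallmatrix}0&1\\1&1\end{smallmatrix})^N$, and repeated squaring, or
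\emph{binary powering}, finds it in $O(\log N)$ arithmetic operations.

Now let the coefficients be polynomials over a field $\K$. The Fibonacci
polynomials, given by $F_0=0$, $F_1=1$ and $F_{n+2}=xF_{n+1}+F_n$, satisfy
\begin{equation}\label{eq:fib}
  \begin{pmatrix}0&1\\1&x\end{pmatrix}^{n}
  =\begin{pmatrix}F_{n-1}&F_n\\F_n&F_{n+1}\end{pmatrix}
  \quad\text{for } n\ge1 .
\end{equation}
Degrees double at each squaring, so the usual implementation of binary powering
computes $F_N$ in $O(\mathsf{M}(N))$ operations, where $\mathsf{M}(N)$ is the
cost of a polynomial product in degree~$N$. This is quasi-linear with fast
multiplication~\cite{CK91}. Bostan, Neiger and Yurkevich~\cite{BNY23} removed
the logarithmic factors for all matrices of fixed size and degree, by replacing
the squarings with the unrolling of a recurrence on the coefficients of the
result. The work in their proof lies in constructing this recurrence and in
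getting past the indices where its leading coefficient vanishes. Our starting
point is the following question.

\begin{center}
\emph{Can binary powering itself supply the coefficients that the recurrence misses?}
\end{center}

It can, because a \emph{single} coefficient of the square of a polynomial takes
only linear time to compute.

\myparagraph{Main result}
A \emph{polynomial C-finite sequence} of order $r$ is given by initial terms
$u_0,\dots,u_{r-1}\in\K[x]$ and a recurrence
\begin{equation}\label{eq:cfinite}
  u_{n+r}=c_{r-1}u_{n+r-1}+\dots+c_0u_n \qquad (n\ge0),
\end{equation}
with $c_0,\dots,c_{r-1}\in\K[x]$. Its \emph{degree} is $\max_i\deg c_i$. As
in~\cite{BNY23}, the degrees of the initial terms are regarded as constants. We
give a new proof of the main theorem of that paper.

\begin{theorem}[{\cite[Thm.~1.1]{BNY23}}]\label{thm:main}
Fix positive integers $r$ and $d$, and an effective field $\K$ of
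characteristic zero. The three problems below can be solved, for $N\ge1$, with
$O(N)$ operations $(\pm,\times,\div)$ in~$\K$.
\begin{itemize}
\item \SeqTerm: find $u_N(x)$, for a polynomial C-finite sequence of order at
  most $r$ and degree at most~$d$.
\item \BivModPow: find $Q^N \bmod P$, for $P,Q\in\K[x,y]$ of degree at most $r$
  in $y$ and at most $d$ in~$x$, where $P$ is monic in~$y$.
\item \PolMatPow: find $M(x)^N$, for a square matrix $M(x)$ over $\K[x]$ of size
  at most $r$ and degree at most~$d$.
\end{itemize}
\end{theorem}

The implied constants depend only on $r$ and $d$ and, for \SeqTerm, on the
degrees of the initial terms. We also show that the assumption on the
characteristic can be dropped (Theorem~\ref{thm:charp}).

\myparagraph{Previous work}
Binary powering for C-finite sequences goes back at least to~\cite{MB66}. The
refinements in~\cite{Fid85,BM21} still cost $O(\mathsf{M}(N))$ on polynomial
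inputs. For $r=1$ the bound $O(N)$ is classical. The power $f=P^N$ satisfies
$Pf'=NP'f$, which gives J.\,C.\,P.~Miller's recurrence for its
coefficients~\cite[\S4.7]{Knuth}; see also~\cite[Pbm.~4]{FS97}.

The only earlier proof of Theorem~\ref{thm:main} that we know is the
original one, which has three stages. First, a differential equation for
$u_n(x)$ is derived, either from the roots of the characteristic polynomial by
algebraic substitution and least common left multiples, or by creative
telescoping with Hermite reduction \cite[\S3.1--3.2]{BNY23}. Second, the
associated recurrence is unrolled from initial values obtained by truncated
powering. If it is singular, the origin is moved to an ordinary point, a second
recurrence is unrolled there, and the missing coefficients are brought back by
binomial sums \cite[\S3.3]{BNY23}. Third, the other two problems are reduced to
\SeqTerm, using a formula from~\cite{BM21} and a resultant in the case of
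\BivModPow{} \cite[\S4]{BNY23}.

From~\cite{BNY23} we keep the central idea of unrolling a recurrence whose size
does not depend on~$N$. We obtain it by the counting argument of
Lipshitz~\cite[Lem.~3]{Lip88}. This possibility is pointed out, without
details, in \cite[\S6]{BNY23}, and Lemma~\ref{lem:rec} below carries out that
suggestion. What is new, to our knowledge, is Algorithm~\ref{alg:pow}, in which
one convolution formula takes the place of the truncated powering, the change
of origin, the second recurrence and the binomial sums. Working with matrices
from the start also makes the third stage immediate.

\myparagraph{Outline}
Section~\ref{sec:fib} illustrates the idea and is not used later. We solve
\PolMatPow{} in Section~\ref{sec:pow} and deduce the rest of
Theorem~\ref{thm:main} in Section~\ref{sec:impact}. These two sections contain
the whole proof, and rely on none of the works cited above.
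Section~\ref{sec:charp} treats positive characteristic.

\myparagraph{Basics of complexity}
In an \emph{effective} field one can perform the four operations and test for
zero, and each of these is charged one unit. The parameters $r$ and $d$ are
$O(1)$ throughout. All polynomial products are schoolbook products. In
particular, multiplying a polynomial of degree $O(n)$ by one of degree $O(1)$
costs $O(n)$.

\section{The case of Fibonacci polynomials}
\label{sec:fib}

Write $F_n=\sum_k f_{n,k}x^k$. The classical equation
$(x^2+4)F_n''+3xF_n'=(n^2-1)F_n$ (see \cite[\S2.2]{BNY23}) amounts to
\[
  4k(k-1)\,f_{n,k}=\bigl(n^2-(k-1)^2\bigr)f_{n,k-2}.
\]
This gives each coefficient from the earlier ones in constant time, except for
$k=0$ and $k=1$. Suppose that $n=2h$ and that the matrix~\eqref{eq:fib} is known
for the exponent~$h$. Squaring it shows that $F_n=F_h\,(F_{h-1}+F_{h+1})$, and
the two missing coefficients can be extracted from this product without
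expanding it.

Here the missing indices are small, but in general they move with~$n$. For
$M=\operatorname{diag}(2,x,x^2)$, whose powers have as traces the example of
\cite[\S3.3]{BNY23}, the coefficients of $M^n=\sum_kC_{n,k}x^k$ satisfy
\[
  k(k-n)(k-2n)\,C_{n,k}=0 ,
\]
which leaves $C_{n,0}$, $C_{n,n}$ and $C_{n,2n}$ undetermined. Yet the same
remedy applies: any coefficient of $(M^{n/2})^2$ is a sum of $O(n)$ products of
constant matrices. Only the number of missing indices matters, not their
position.

\section{Polynomial matrix powers}
\label{sec:pow}

Let $M\in\K[x]^{r\times r}$ have degree at most $d$. We write
$M^n=\sum_{k=0}^{dn}C_{n,k}x^k$ with $C_{n,k}\in\K^{r\times r}$, and set
$C_{n,k}=0$ for all other integers~$k$.

\subsection{Computing a recurrence by linear algebra}

\begin{lemma}\label{lem:rec}
Over any effective field $\K$, there is an integer $m$ depending only on $r$ and
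$d$ with the following property. In $O(1)$ operations one can compute
polynomials $q_0,\dots,q_{m-1}\in\K[n,k]$, of degree less than $m$ in each
variable, such that $q_0\ne0$ and
\begin{equation}\label{eq:rec}
  \sum_{i=0}^{m-1}q_i(n,k-i)\,C_{n,k-i}=0
  \quad\text{for all integers } n,k\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $D=\det(I-yM)$. Since $D(x,0)=1$, it is invertible in $\K[[x,y]]$, and
\[
  U:=\sum_{n,k}C_{n,k}\,x^ky^n=(I-yM)^{-1}=\frac{\operatorname{adj}(I-yM)}{D}.
\]
Both $D$ and the adjugate have total degree less than $e:=r(d+1)+1$. For
$t\ge1$, the $\K$-vector space
\[
  V_t=\bigl\{R/D^t \;:\; R\in\K[x,y]^{r\times r}
  \text{ of total degree less than } te\bigr\}
\]
has dimension at most $(rte)^2$, and $U\in V_1$. The operators
$\theta_x=x\partial_x$ and $\theta_y=y\partial_y$ do not raise the total degree
of a polynomial. If $\theta$ is either of them, then
\begin{equation}\label{eq:rules}
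  \frac{R}{D^t}=\frac{RD}{D^{t+1}},\qquad
  x\,\frac{R}{D^t}=\frac{xRD}{D^{t+1}},\qquad
  \theta\Bigl(\frac{R}{D^t}\Bigr)=\frac{D\,\theta(R)-t\,\theta(D)\,R}{D^{t+1}} .
\end{equation}
Thus $V_t\subseteq V_{t+1}$, and each of $x$, $\theta_x$, $\theta_y$ maps $V_t$
into $V_{t+1}$. The $m^3$ series $x^i\theta_x^j\theta_y^\ell U$ with
$0\le i,j,\ell<m$ therefore lie in $V_{3m}$, whose dimension is at most
$9r^2e^2m^2$. For $m=9r^2e^2+1$, there is a nontrivial relation
\[
  \sum_{0\le i,j,\ell<m}\lambda_{ij\ell}\;x^i\theta_x^j\theta_y^\ell U=0,
  \qquad \lambda_{ij\ell}\in\K .
\]
To find one, compute the numerators over $D^{3m}$ by~\eqref{eq:rules} and solve
a linear system of size $O(1)$. After dividing the relation by a power of $x$,
we may assume that some $\lambda_{0j\ell}$ is nonzero. Put
$q_i(n,k)=\sum_{j,\ell}\lambda_{ij\ell}\,k^jn^\ell$. Then $q_0\neq0$, and the
coefficient of $x^ky^n$ in the relation is~\eqref{eq:rec}.
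\end{proof}

\subsection{Computing $M^N$ in $O(N)$}

Call an integer $n\geq0$ \emph{bad} if $q_0(n,k)$, as a polynomial in $k$, is
zero. Algorithm~\ref{alg:pow} is binary powering with two changes. Bad exponents
are treated like odd ones, and the squaring uses~\eqref{eq:rec} wherever it can.

\begin{algorithm}[ht]
\caption{\textsc{Pow}$(n)$}
\label{alg:pow}
\begin{algorithmic}[1]
\Require an integer $n\ge0$; the matrix $M$ and the polynomials $q_i$ of
  Lemma~\ref{lem:rec} are fixed.
\Ensure the matrix $M^n$.
\State \textbf{if} $n=0$ \textbf{then return} $I$
\State \textbf{if} $n$ is odd or bad \textbf{then return}
  $M\cdot\textsc{Pow}(n-1)$ \label{line:step}
\State $\sum_j A_jx^j\gets\textsc{Pow}(n/2)$
\For{$k=0,\dots,dn$}
  \State \textbf{if} $q_0(n,k)\ne0$ \textbf{then}
    $C_{n,k}\gets-q_0(n,k)^{-1}\sum_{i=1}^{m-1}q_i(n,k-i)\,C_{n,k-i}$
    \label{line:rec}
  \State \textbf{else} $C_{n,k}\gets\sum_{j=0}^{k}A_jA_{k-j}$ \label{line:conv}
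\EndFor
\State \Return $\sum_{k=0}^{dn}C_{n,k}x^k$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:pow}
If $\K$ has characteristic zero and $N\ge1$, then $\textsc{Pow}(N)$ returns
$M^N$ in $O(N)$ operations.
\end{proposition}

\begin{proof}
Correctness follows by induction on $n$, since Line~\ref{line:rec}
is~\eqref{eq:rec} and Line~\ref{line:conv} takes the coefficient of $x^k$ in
$(M^{n/2})^2$.

A bad integer is a root of each coefficient of $q_0\in\K[n][k]$, and one of
these coefficients is a nonzero polynomial of degree less than~$m$. If $n$ is
not bad, then $q_0(n,k)$ is a nonzero polynomial in $k$ of degree less than~$m$.
Distinct integers remain distinct in~$\K$, so:
\begin{itemize}
\item[(a)] fewer than $m$ integers in $[0,N]$ are bad;
\item[(b)] if $n\le N$ is not bad, then $q_0(n,k)=0$ for fewer than $m$ integers
  $k\in[0,dN]$.
\end{itemize}

Consider a call with exponent $n\ge1$, leaving aside the recursive call that it
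makes. Line~\ref{line:step} costs $O(n)$. Line~\ref{line:rec} costs $O(1)$ and
is run at most $dn+1$ times. Line~\ref{line:conv} costs $O(n)$ and, by~(b), is
run fewer than $m$ times. So the call costs at most $cn$, for a constant~$c$.

Any $2m$ consecutive integers in $[0,N]$ include $m$ even ones, and by~(a) one
of these is not bad. Hence within any $2m$ successive calls the exponent is
halved or the algorithm stops. The total cost is at most
$2mc\,(N+N/2+N/4+\cdots)=4mcN$.
\end{proof}

\section{Impact on C-finite sequences and modular powers}
\label{sec:impact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:rec} and Proposition~\ref{prop:pow} solve \PolMatPow. The other
two problems are instances of it.

For \SeqTerm, let $M$ be the companion matrix of~\eqref{eq:cfinite}, which maps
the column $(u_n,\dots,u_{n+r-1})^{\mathsf T}$ to
$(u_{n+1},\dots,u_{n+r})^{\mathsf T}$ and has degree at most~$d$. Then $u_N$ is
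the first entry of $M^N(u_0,\dots,u_{r-1})^{\mathsf T}$. If the initial terms
have degree at most $\delta$, this last product costs $O((\delta+1)N)=O(N)$.

For \BivModPow, let $\rho=\deg_yP$. We may assume that $\rho\ge1$, since
otherwise $P=1$ and the answer is~$0$. As $P$ is monic, $\K[x,y]/(P)$ is a free
$\K[x]$-module with basis $1,y,\dots,y^{\rho-1}$. Let $M$ be the matrix of
multiplication by $Q$ in this basis. Its columns represent the remainders
$y^jQ\bmod P$ for $0\le j<\rho$. Each takes at most $r$ division steps, and each
step raises the degree in $x$ by at most~$d$. So $M$ has degree at most
$(r+1)d$ and is found in $O(1)$ operations. The first column of $M^N$ lists the
coefficients of $Q^N\bmod P$.
\end{proof}

\section{The case of positive characteristic}
\label{sec:charp}

The characteristic was used only for the counts (a) and~(b). In characteristic
$p$ these survive for exponents of size $O(p)$. Larger exponents can be handled
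by the familiar device of writing them in base $p$ and applying the Frobenius
map; see~\cite{BCD16} for a related use.

\begin{theorem}\label{thm:charp}
Theorem~\ref{thm:main} also holds over an effective field of given
characteristic $p>0$, with implied constants that do not depend on~$p$.
\end{theorem}

\begin{proof}
Section~\ref{sec:impact} is valid over any field, so it suffices to solve
\PolMatPow. Suppose first that $N<rp$. Each class modulo $p$ has at most $dr$
elements in $[0,dN]$, so (a) and~(b) hold with $drm$ in place of~$m$. With this
change, the proof of Proposition~\ref{prop:pow} shows that $\textsc{Pow}(N)$
costs $O(N)$.

In general, let $\chi=\det(yI-M)$ and $R_n=y^n\bmod\chi$. By the
Cayley--Hamilton theorem $M^N=R_N(x,M)$. The coefficients of $R_n$ form the
first column of the $n$th power of the matrix of multiplication by $y$
modulo~$\chi$, which has size $r$ and degree at most~$rd$. Hence
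$\deg_xR_n\le rdn$, and evaluating $R_N$ at $y=M$ costs $O(N)$. Moreover, by the
first paragraph, $R_n$ can be computed in $O(n+1)$ operations when $n<rp$.

For $N\ge rp$, write $N=ph+s$ with $0\le s<p$, and compute
$R_h=\sum_{i<r}a_i(x)y^i$ recursively. Raising $y^h\equiv R_h \pmod\chi$ to the
power $p$ and multiplying by $y^s$ gives
\[
  R_N=\sum_{i=0}^{r-1}a_i(x)^p\,R_{pi+s}.
\]
Since $pi+s<rp$, each $R_{pi+s}$ has $O(p)$ terms and costs $O(p)$. If
$a_i=\sum_ja_{ij}x^j$, then $a_i^p=\sum_ja_{ij}^px^{pj}$ has $O(h)$ terms, each
obtained with fewer than $p$ multiplications. Multiplying term by term, we get
$R_N$ from $R_h$ in $O(hp)=O(N)$ operations. As $h\le N/2$, the whole recursion
costs $O(N)$.
\end{proof}

\section{Perspectives}

\myparagraph{Dependence on $r$ and $d$}
The value of $m$ in Lemma~\ref{lem:rec} was chosen to keep the proof short, and
is far too large for practical use. We report no experiments and claim no
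speed-up over the implementation in~\cite{BNY23}. Algorithm~\ref{alg:pow}
accepts any recurrence of the shape~\eqref{eq:rec} with $q_0\ne0$, so it can be
combined with a faster precomputation, such as the creative telescoping used
there.

\myparagraph{Divisions}
Once the $q_i$ are known, Algorithm~\ref{alg:pow} divides only by the values
$q_0(n,k)$. It does not answer the question, raised in~\cite{BNY23}, of whether
the bound $O(N)$ can be reached with no division at all.

\end{document}
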